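\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\oh}{\overline h}
\newcommand{\qm}{\textup{q-MSE}}

\begin{document}

\begin{center}
{\Large\bf The exact maximal error and sharp bounds of the unbiased estimator
of the Mann-Whitney variance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Brunner and Konietschke (2025) showed that the unbiased estimator $\hs_N^2$ of the variance $\sigma_N^2$ of the Mann-Whitney statistic $\hth$ lies between $0$ and $\hth(1-\hth)/(m-1)$, where $m$ is the smaller sample size. They also showed that it is $L_2$-consistent for fixed non-degenerate distributions and comparable sample sizes. Here the consistency statement is replaced by the inequality
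\[
E\left(\frac{\hs_N^2}{\sigma_N^2}-1\right)^2\le\frac1{m^2\sigma_N^2}-\frac{4m-6}{m(m-1)} ,
\]
which holds for all sample sizes and all distributions, with or without ties. Equality is attained for all sample sizes and every possible value of $\sigma_N^2$. Moreover, $m^2\hs_N^2$ is dominated in the convex order by a Poisson variable. The upper bound of $\hs_N^2$ is lowered to the exact maximum for every value of $\hth$, and the lower bound $0$ is raised to an empirical counterpart of the lower Birnbaum-Klose bound. Finally, $\hs_N^2$ is asymptotically minimax among all estimators for the scaled mean squared error. By a theorem of Ferguson and Kuo, an explicit multiple of it is exactly minimax for $m\le11$.
\end{abstract}

\section{Introduction}

Two independent random variables $X\sim F_1$ and $Y\sim F_2$ are often compared by means of the Mann-Whitney effect $\theta=P(X<Y)+\frac12P(X=Y)$. Its estimator $\hth$ goes back to Mann and Whitney (1947). For continuous distributions, van Dantzig (1951) and Birnbaum and Klose (1957) bounded the variance $\sigma_N^2$ of $\hth$ in terms of $\theta$, and unbiased estimators of $\sigma_N^2$ were studied by Sen (1967), Hilgers (1981), and Shirahata (1993). Bamber (1975) gave an estimator $\hs_N^2$ which stays unbiased when ties occur.

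Brunner and Konietschke (2025, Theorem~3.1) expressed Bamber's estimator by ranks and established its basic properties. For sample sizes $n_1,n_2\ge2$ with $N=n_1+n_2$ and $m=\min\{n_1,n_2\}$, it is unbiased and satisfies
\begin{equation}\label{BK}
0\le\hs_N^2\le\hth(1-\hth)/(m-1).
\end{equation}
It is also $L_2$-consistent if the distributions are fixed, both $F_2(X)$ and $F_1(Y)$ have positive variance, and the ratios $N/n_i$ are bounded. Subsequently, Sch\"u\"urhuis et al.\ (2025) based a test on the ratio of $\sigma_N^2$ to its Birnbaum-Klose maximum, Grend\'ar (2025) derived the unbiased estimator anew, and Phaibulpanich (2026) bounded the ratio of the asymptotic variance of $\hth$ to the variance used in sample size planning.

Consistency does not tell how accurate $\hs_N^2$ is for given sample sizes. Nor does it cover very unbalanced designs, or effects which approach $0$ or $1$ as the samples grow. Brunner and Konietschke examined the mean squared error by simulation, and we are not aware of a sharp bound for it. Furthermore, for most values of $\hth$ neither limit in (\ref{BK}) can be reached.

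The main aim of this paper is to determine the largest possible mean squared error of $\hs_N^2$ exactly, for all sample sizes and each value of $\sigma_N^2$. It turns out that the distributions which maximize the variance of $\hth$ for given $\theta$ also maximize the variance of $\hs_N^2$ for given $\sigma_N^2$. We also derive exponential tail bounds and improve both sides of (\ref{BK}).

Sect.~\ref{model} fixes the model and the notation. In Sect.~\ref{deriv}, the estimator is split into three non-negative components and the main theorem is stated. Related results are discussed in Sect.~\ref{lit}, and the consequences for minimax estimation in Sect.~\ref{mse}. The longer proofs are collected in the Appendix.

\section{Statistical model and notations}\label{model}

\subsection{Mann-Whitney estimator and placements}

Let $X_{11},\dots,X_{1n_1}\sim F_1$ and $X_{21},\dots,X_{2n_2}\sim F_2$ be independent, where $F_1$ and $F_2$ are arbitrary. Interchanging the samples changes neither the variance nor the variance estimators below. Thus we assume throughout that
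\[
2\le m=n_1\le n_2=n ,
\]
and we put $N=m+n$ and $d_N=m(m-1)n(n-1)$. The count function $c(x,y)$ equals $1$, $\frac12$, or $0$ according as $x<y$, $x=y$, or $x>y$. With $c_{rk}=c(X_{1r},X_{2k})$, let
\[
S=\sum_{r=1}^m\sum_{k=1}^nc_{rk},\qquad \hth=\frac S{mn}.
\]
The placements are $R_{1r}^*=n-\sum_kc_{rk}$ and $R_{2k}^*=\sum_rc_{rk}$. We write $Q_i^2=\sum_k(R_{ik}^*-\overline R_{i\cdot}^{\,*})^2$, $i=1,2$, for their centered sums of squares, and $\widehat\tau_N$ for the proportion of pairs $(r,k)$ with $X_{1r}=X_{2k}$.

\subsection{The variance and its estimators}

Let $X,X'\sim F_1$ and $Y,Y'\sim F_2$ be independent. Put $f(x)=Ec(x,Y)-\theta$ and $g(y)=Ec(X,y)-\theta$, and define $\psi$ by
\begin{equation}\label{dec}
c(x,y)=\theta+f(x)+g(y)+\psi(x,y).
\end{equation}
Then $E\psi(x,Y)=E\psi(X,y)=0$ for all $x,y$. Let $\sigma_1^2$, $\sigma_2^2$, and $\sigma_3^2$ denote the variances of $f(X)$, $g(Y)$, and $\psi(X,Y)$. By orthogonality,
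\begin{equation}\label{var}
\sigma_N^2=\Var(\hth)=\frac{\sigma_1^2}m+\frac{\sigma_2^2}n+\frac{\sigma_3^2}{mn}
\le\frac{\Var c(X,Y)}m\le\frac{\theta(1-\theta)}m .
\end{equation}
The unbiased estimator and the estimator of DeLong et al.\ (1988) are
\begin{align}
\hs_N^2&=\frac1{d_N}\Big(Q_1^2+Q_2^2-mn\big[\hth(1-\hth)-\tfrac14\widehat\tau_N\big]\Big),\label{est}\\
\hs_{DL}^2&=\frac{Q_1^2}{m(m-1)n^2}+\frac{Q_2^2}{n(n-1)m^2}.\notag
\end{align}

We call the pair $(F_1,F_2)$ \emph{extremal} if $c(X,Y)$ almost surely equals a $\{0,1\}$-valued function of $X$ alone. If $m=n$, such a function of $Y$ alone is also admitted. For example, $F_2$ may be concentrated on an interval while $F_1$ has mass $\theta$ to the left and mass $1-\theta$ to the right of it. The $D_{\max}$-distributions of Brunner and Konietschke are of this type. For an extremal pair,
\begin{equation}\label{extr}
\sigma_N^2=\frac{\theta(1-\theta)}m,\qquad
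m\hs_N^2=\frac{K(m-K)}{m(m-1)},\qquad K=m\hth\sim\mathrm{Bin}(m,\theta).
\end{equation}
In particular, every possible value $0\le\sigma_N^2\le1/(4m)$ belongs to some extremal pair.

\section{Derivation of sharp bounds for $\hs_N^2$}\label{deriv}

\subsection{Notations and Basic Results}

Since $\sum_{r,k}c_{rk}^2=S-mn\widehat\tau_N/4$, expanding the squares in (\ref{est}) gives
\begin{equation}\label{rowcol}
d_N\hs_N^2=\sum_r\Big(\sum_kc_{rk}\Big)^2+\sum_k\Big(\sum_rc_{rk}\Big)^2-\sum_{r,k}c_{rk}^2-\frac{N-1}{mn}S^2 .
\end{equation}
Let $a_0,a_1,a_2,a_3$ denote the means of the products $c_{rk}c_{s\ell}$ over the index sets
\[
\{r\ne s,\,k\ne\ell\},\quad\{r=s,\,k\ne\ell\},\quad\{r\ne s,\,k=\ell\},\quad\{r=s,\,k=\ell\},
\]
respectively. The first three terms on the right of (\ref{rowcol}) add up to $S^2-d_Na_0$. Hence
\begin{equation}\label{a0}
\hs_N^2=\hth^2-a_0 .
\end{equation}
This identity is given by Brunner and Konietschke (2025). It shows that $\hs_N^2$ is unbiased, because $Ea_0=\theta^2$.

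For two observations from each sample, with counts $c_{11},c_{12},c_{21},c_{22}$, define
\begin{gather*}
h_1=\tfrac12(c_{11}-c_{21})(c_{12}-c_{22}),\qquad
h_2=\tfrac12(c_{11}-c_{12})(c_{21}-c_{22}),\\
h_3=\tfrac14(c_{11}-c_{12}-c_{21}+c_{22})^2 .
\end{gather*}
These kernels are symmetric within each sample. A bar denotes the mean of a kernel over all $\binom m2\binom n2$ choices of the observations. The $\oh_j$ are the usual estimators of the variance components in the two-way layout $(c_{rk})$; for this view of the problem see Gallas et al.\ (2009). In a general layout they can be negative, but the monotonicity of $c$ excludes this.

\begin{lemma}\label{comp}
For all data, $h_1,h_2\ge0$, $0\le h_3\le\frac14$, and $h_1+h_2+h_3\le\frac12$. Moreover,
\begin{equation}\label{rep}
\hs_N^2=\frac{\oh_1}m+\frac{\oh_2}n+\frac{\oh_3}{mn},\qquad
\hs_{DL}^2=\hs_N^2+\frac{\oh_3}{mn}.
\end{equation}
\end{lemma}

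\begin{proof}
As $c$ is monotone in $x$, the differences $c_{11}-c_{21}$ and $c_{12}-c_{22}$ both lie in $[0,1]$ or both lie in $[-1,0]$. Thus $h_1\ge0$ and $h_3\le\frac14$. Monotonicity in $y$ gives $h_2\ge0$. Multiplying out,
\begin{equation}\label{hsum}
h_1+h_2+h_3=\tfrac14\big[(c_{11}-c_{22})^2+(c_{12}-c_{21})^2\big]\le\tfrac12 .
\end{equation}
Further, $\oh_1=a_1-a_0$, $\oh_2=a_2-a_0$, $\oh_3=a_3-a_1-a_2+a_0$, and
\[
mn\,\hth^2=a_3+(n-1)a_1+(m-1)a_2+(m-1)(n-1)a_0 .
\]
Together with (\ref{a0}) this proves the first formula in (\ref{rep}). The second one follows from
\[
\frac{Q_1^2}{(m-1)n^2}=\frac{a_3+(n-1)a_1}n-\frac{a_2+(n-1)a_0}n=\oh_1+\frac{\oh_3}n
\]
and the analogous formula for $Q_2^2$.
\end{proof}

A second representation uses the random matchings of Hoeffding (1963, Sect.~5). Keep the data fixed and choose an injection $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$ uniformly at random. Given $\pi$, let $T$ be the sum of $m$ independent Bernoulli variables with means $c_{r\pi(r)}$. A star indicates moments with respect to this randomization. Then $E^*T=m\hth$ and $E^*[T(T-1)]=m(m-1)a_0$, so that by (\ref{a0}),
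\[
\hs_N^2=\frac{\hth(1-\hth)}{m-1}-\frac{\Var^*(T)}{m(m-1)} .
\]
Write $m\hth=j+\varepsilon$ with an integer $j$ and $0\le\varepsilon<1$. Since $T$ is an integer,
\[
\Var^*(T)-\varepsilon(1-\varepsilon)=E^*[(T-j)(T-j-1)]\ge0 .
\]
Therefore
\begin{equation}\label{upper}
\hs_N^2\le\frac{\hth(1-\hth)}{m-1}-\frac{\varepsilon(1-\varepsilon)}{m(m-1)}
=\frac{j+\varepsilon^2-(j+\varepsilon)^2/m}{m(m-1)} .
\end{equation}
Equality holds if $T\in\{j,j+1\}$ with probability one. To achieve this, take distinct values in sample~2 and place $j$ observations of sample~1 below all of them. If $j<m$, place one further observation such that its row sum $\sum_kc_{rk}$ is $n\varepsilon$, and the remaining ones above sample~2. This is possible because $n\varepsilon=S-nj$ is a multiple of $\frac12$. No tie is needed if $S$ is an integer.

The last expression in (\ref{upper}) is convex in $\varepsilon\in[0,1]$, and so it is largest when $m\hth$ is an integer. Thus $\hs_N^2\le\lfloor m^2/4\rfloor/[m^2(m-1)]$, and in particular
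\begin{equation}\label{small}
0\le m^2\hs_N^2\le1\qquad\text{if }m\in\{2,3\}.
\end{equation}

\subsection{Properties of the Estimator}

The next theorem contains (\ref{upper}) along with the other main results. We write $x_+=\max\{x,0\}$ and
\[
\kappa_m=\frac{4m-6}{m(m-1)} .
\]

\begin{theorem}\label{main}
Let $n\ge m\ge2$, and let $F_1$ and $F_2$ be arbitrary. The estimator $\hs_N^2$ in (\ref{est}) has the following properties.
\begin{enumerate}
\item If $\sigma_N^2>0$, then
\begin{equation}\label{L2}
E\left(\frac{\hs_N^2}{\sigma_N^2}-1\right)^2\le\frac1{m^2\sigma_N^2}-\kappa_m .
\end{equation}
Equality holds for all extremal pairs and, if $m\ge4$, for no others. Thus the right-hand side is the exact maximum for all $m$, $n$, and $0<\sigma_N^2\le1/(4m)$.

\item Let $W$ be a Poisson variable with mean $m^2\sigma_N^2$. Then $E\varphi(m^2\hs_N^2)\le E\varphi(W)$ for every convex function $\varphi:\mathbb R\to\mathbb R$. In particular, for $\sigma_N^2>0$ and $x>0$,
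\begin{equation}\label{tail}
P\left(\Big|\frac{\hs_N^2}{\sigma_N^2}-1\Big|\ge x\right)\le2\exp\left(-\frac{m^2\sigma_N^2\,x^2}{2+2x/3}\right).
\end{equation}

\item For all data, the following bounds hold.
\begin{enumerate}
\item If $\varepsilon$ is the fractional part of $m\hth$, then
\[
\hs_N^2\le\frac{\hth(1-\hth)}{m-1}-\frac{\varepsilon(1-\varepsilon)}{m(m-1)} .
\]
This bound is attained for every possible value of $\hth$.

\item With $\vartheta=\min\{\hth,1-\hth\}$,
\begin{equation}\label{lower}
\hs_N^2\ge\frac{\vartheta}{2(n-1)}\left[1-2\vartheta-\frac{\big(\sqrt m-\sqrt{2n\vartheta}\,\big)_+^2}{m-1}\right].
\end{equation}
This bound is positive unless $\hth\in\{0,\frac12,1\}$. It is attained for each of the values $2mn\vartheta=1,4,9,\dots,m^2$ and $2mn\vartheta=mv$, $v=m,\dots,n$.

\item If there are no ties between the samples, then
\[
\hs_N^2\ge\frac1{d_N}\Big[\omega(S)-\frac{N-1}{mn}S^2\Big],
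\]
where $\omega(S)$ is the sum of the $S$ smallest of the $mn$ numbers $2r+2k-3$, $1\le r\le m$, $1\le k\le n$. This bound is attained for every $S=0,1,\dots,mn$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Statement~3(a) has been derived above. For the remaining statements see the Appendix. Statement~1 has the following consequences for consistency.

\begin{corollary}\label{cons}\mbox{}
\begin{enumerate}
\item Consider any sequence of sample sizes and numbers $0<v_N\le1/(4m)$. Then $E(\hs_N^2/\sigma_N^2-1)^2\to0$ uniformly over all pairs $(F_1,F_2)$ with $\sigma_N^2\ge v_N$ if and only if $m^2v_N\to\infty$.
\item Let $F_1,F_2$ be fixed with $\sigma_1^2+\sigma_2^2>0$, and let $s_N^2=N(\sigma_1^2/m+\sigma_2^2/n)$. Then $E(N\hs_N^2/s_N^2-1)^2=O(1/m)$, uniformly in $n\ge m$.
\end{enumerate}
\end{corollary}

\begin{remarks}\mbox{}
\begin{enumerate}
\item The Poisson distribution in Statement~2 is reached in the limit. By (\ref{extr}), $m^2\hs_N^2=K(m-K)/(m-1)$ for extremal pairs. If $m\to\infty$ and $m\theta\to\lambda$, this converges in distribution to a Poisson variable with mean $\lambda=\lim m^2\sigma_N^2$.
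\item The inequalities in Statements~1, 2, and 3(a) only use that $c$ takes values in $[0,1]$, is non-increasing in $x$, and is non-decreasing in $y$. They hold for every such kernel if $\hs_N^2$ is defined by (\ref{a0}). An example is the indicator of $x+\delta<y$ for a relevance threshold $\delta$.
\end{enumerate}
\end{remarks}

\section{Comparison with Results from the Literature}\label{lit}

\subsection*{Brunner-Konietschke Theorem}

Table~\ref{tab} compares the two theorems. As an example, let $m=n=10$ and $\hth=0.98$. Then (\ref{BK}) confines $\hs_N^2$ to the interval $[0,\,0.00218]$. Statement~3 gives $[0.00028,\,0.00040]$ after rounding, and both limits are attained.

\begin{table}[ht]
\caption{Properties of $\hs_N^2$.}\label{tab}
\centering\small
\medskip
\begin{tabular}{lll}\hline
 & Brunner and Konietschke (2025) & This paper\\ \hline
$L_2$-error & tends to $0$ & exact maximum (\ref{L2})\\
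Distributions & fixed, $\sigma_1^2>0$ and $\sigma_2^2>0$ & any with $\sigma_N^2>0$\\
Sample sizes & $N\to\infty$, $N/n_i$ bounded & all $n_1,n_2\ge2$\\
Tails & not considered & Poisson bound\\
Upper bound & $\hth(1-\hth)/(m-1)$ & exact for every $\hth$\\
Lower bound, ties allowed & $0$ & (\ref{lower})\\
Lower bound, no ties & $0$ & exact for every $\hth$\\ \hline
\end{tabular}
\end{table}

\subsection*{Hoeffding Bounds}

By Lemma~\ref{comp}, $m\hs_N^2$ is a $U$-statistic whose kernel takes values in $[0,\frac12]$. The general variance bound of Hoeffding (1948) then yields (\ref{L2}) with $2/m$ in place of $\kappa_m$. This can have the wrong order of magnitude: at $\sigma_N^2=1/(4m)$ it gives $2/m$, whereas the true maximum is $2/[m(m-1)]$. Our proof starts with a comparison of the weights in the Hoeffding decomposition, as do the general one-sample bounds of Nikoo et al.\ (2026). The essential new step is Lemma~\ref{key}, which exploits the monotonicity of $c$. Statement~2 combines (\ref{small}) with the block argument of Hoeffding (1963).

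\subsection*{Birnbaum-Klose and Ahlswede-Katona Bounds}

Birnbaum and Klose (1957) give a lower bound of $\sigma_N^2$ in terms of $\theta$ for continuous distributions. Statement~3(c) is its empirical counterpart. Ties permit smaller values, and Statement~3(b) needs a different argument. Without ties, $(c_{rk})$ is the adjacency matrix of a bipartite graph with $S$ edges. By (\ref{rowcol}), maximizing $\hs_N^2$ then amounts to maximizing the number of adjacent pairs of edges, a problem solved by Ahlswede and Katona (1978). Thus Statement~3(a) follows from their result if there are no ties. The derivation in Sect.~\ref{deriv} covers ties as well.

\subsection*{DeLong Estimator}

Lemma~\ref{comp} shows that $\frac12\hs_{DL}^2\le\hs_N^2\le\hs_{DL}^2$ for all data. The right inequality reflects the known upward bias of the jackknife (Efron and Stein, 1981). The left one is an equality if exactly one count $c_{rk}$ differs from $0$, since then $\oh_1=\oh_2=0$.

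\section{Maximal MSE of Estimators of $\sigma_N^2$}\label{mse}

Brunner and Konietschke compare estimators $V$ of $\sigma_N^2$ by simulating
\[
\qm(V)=E(V-\sigma_N^2)^2/\sigma_N^2
\]
for selected distributions. Theorem~\ref{main} makes it possible to treat all distributions and all estimators at once.

The same criterion was studied by Ferguson and Kuo (1994) for the variance of an arbitrary distribution on $[0,1]$, estimated from one sample of size $m$. They proved that for $2\le m\le11$ a constant multiple of the sample variance is minimax, with a least favorable prior concentrated on the Bernoulli distributions. We use their theorem only for the last part of the following corollary. All suprema are taken over the pairs $(F_1,F_2)$ with $\sigma_N^2>0$.

\begin{corollary}\label{minimax}
Let $n\ge m\ge2$ and $\widetilde\sigma_N^2=\hs_N^2/(1+\sqrt{\kappa_m})$.
\begin{enumerate}
\item $\sup\qm(\hs_N^2)=m^{-2}$ and $\sup\qm(\widetilde\sigma_N^2)=m^{-2}(1+\sqrt{\kappa_m})^{-2}$.
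\item Every estimator $V$ satisfies $\sup\qm(V)\ge(1+\sqrt m)^{-4}$.
\item If $m\le11$, then $\widetilde\sigma_N^2$ minimizes $\sup\qm(V)$ among all estimators.
\end{enumerate}
\end{corollary}

Note that $\sqrt{\kappa_m}=2m^{-1/2}+O(m^{-3/2})$. Hence $\hs_N^2$ is minimax up to a factor $1+O(m^{-1/2})$, and $\widetilde\sigma_N^2$ up to a factor $1+O(m^{-1})$, uniformly in $n$.

\section{Discussion}

The worst-case relative error of $\hs_N^2$ depends only on the smaller sample size and on $\sigma_N^2$. The quantity $m^2\sigma_N^2$ plays the role of an expected number of events: $m^2\hs_N^2$ is never more dispersed than a Poisson count with this mean. No assumption on ties or on the allocation of the observations is required.

Corollary~\ref{minimax} supports the recommendation of Brunner and Konietschke to use $\hs_N^2$, since in large samples no estimator has an appreciably smaller maximal q-MSE. In small samples, shrinking lowers this risk. However, $\widetilde\sigma_N^2$ is biased downwards, and we do not propose it for confidence intervals.

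Three limitations should be mentioned. The condition in Corollary~\ref{cons}(1) is necessary for uniform consistency, but not for consistency along each individual sequence of distributions. With ties, (\ref{lower}) is shown to be the exact minimum only for the listed values of $\hth$. For $m>11$, the minimax risk is determined only up to a factor $1+O(1/m)$.

\section{Appendix: Proofs}

\subsection{The Maximal $L_2$-Error (Statement 1)}

Put $\rho=m/n$ and $\beta=1/n$, and let
\begin{equation}\label{hdef}
h=h_1+\rho h_2+\beta h_3,\qquad \oh=m\hs_N^2,\qquad t=Eh=m\sigma_N^2 .
\end{equation}
Then (\ref{L2}) is equivalent to
\begin{equation}\label{goal}
m(m-1)\Var(\oh)\le t(1-2t)+(m-2)\,t(1-4t).
\end{equation}
For an extremal pair, $\oh$ is the sample variance of $m$ Bernoulli variables with variance $t$ and fourth central moment $t(1-3t)$. Hence $m\Var(\oh)=t(1-3t)-\frac{m-3}{m-1}t^2$, which is equality in (\ref{goal}).

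If $m\in\{2,3\}$, then $\kappa_m=1$, and (\ref{small}) gives $E\hs_N^4\le\sigma_N^2/m^2$. This is (\ref{L2}). From now on let $m\ge4$, so that $\beta\le\frac14$.

\paragraph{Step 1: Reduction to three components.}
All kernels are evaluated at $(X,X';Y,Y')$. For $0\le i,j\le2$, $(i,j)\ne(0,0)$, let $v_{ij}$ be the sum of the variances of those terms in the Hoeffding decomposition of $h$ which involve exactly $i$ of the variables $X,X'$ and $j$ of the variables $Y,Y'$. By the orthogonality of this decomposition,
\[
\Var(h)=\sum v_{ij},\qquad
\Var(\oh)=\sum\frac{\binom2i\binom2j}{\binom mi\binom nj}\,v_{ij}.
\]
In $m(m-1)\Var(\oh)$, the coefficients of $v_{10}$, $v_{01}$, and $v_{11}$ are
\[
2+2(m-2),\qquad 2\rho+2\rho(m-2),\qquad 2\rho+2\beta(m-2),
\]
and all other coefficients are at most $2$. As $\rho\le1$,
\begin{equation}\label{red}
m(m-1)\Var(\oh)\le2\Var(h)+(m-2)\big[2v_{10}+2v_{01}+2\beta v_{11}\big].
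\end{equation}
For a function $\phi$ of $(X,Y)$ let $\Pi\phi=\phi-E(\phi|X)-E(\phi|Y)+E\phi$. The map $\Pi$ is an orthogonal projection with respect to the $L_2$-norm $\|\cdot\|$, and
\[
v_{10}=2\Var E(h|X),\qquad v_{01}=2\Var E(h|Y),\qquad v_{11}=4\|\Pi E(h|X,Y)\|^2 .
\]

\paragraph{Step 2: Conditional expectations.}
We abbreviate $f=f(X)$, $f'=f(X')$, $g=g(Y)$, $g'=g(Y')$, $\psi=\psi(X,Y)$, and $\psi'=\psi(X',Y)$. Further let
\[
p=p(X)=E(g\psi|X),\qquad q=q(Y)=E(f\psi|Y).
\]
Both have mean $0$. By (\ref{dec}), integrating $2h_1$ over $Y'$ gives $(f-f'+\psi-\psi')(f-f')$. Integrating also over $X'$, and treating $h_2$ in the same way, we obtain
\begin{equation}\label{ce12}
2E(h_1|X,Y)=f^2+\sigma_1^2+f\psi+q,\qquad
2E(h_2|X,Y)=g^2+\sigma_2^2+g\psi+p .
\end{equation}
The kernel $h_3$ does not change if $c$ is replaced by $\psi$, and then all mixed products have conditional mean $0$. Thus
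\begin{equation}\label{ce3}
4E(h_3|X,Y)=\psi^2+E(\psi^2|X)+E(\psi^2|Y)+\sigma_3^2 .
\end{equation}

\paragraph{Step 3: The first-order components.}
For a kernel $H$ define
\[
\Phi(H)=EH-4(EH)^2-4\Var E(H|X)-4\Var E(H|Y).
\]
The functional $\Phi$ is concave, and
\begin{equation}\label{first}
2v_{10}+2v_{01}=t(1-4t)-\Phi(h).
\end{equation}

\begin{lemma}\label{key}
Let $A=\|\Pi(f\psi)\|=\|f\psi-q\|$ and $B=\|\Pi(g\psi)\|=\|g\psi-p\|$. Then
\[
\Phi(h_1)\ge2A^2,\qquad\Phi(h_1+h_2)\ge2A^2+2B^2,\qquad\Phi(h_1+h_2+h_3)\ge0 .
\]
\end{lemma}

\begin{proof}
Let
\begin{align*}
G_1&=\sigma_1^2-4\sigma_1^4-\Var(f^2)-4E[f^2(\sigma_2^2+p)]-4Eq^2,\\
G_2&=\sigma_2^2-4\sigma_2^4-\Var(g^2)-4E[g^2(\sigma_1^2+q)]-4Ep^2 .
\end{align*}
By (\ref{ce12}), $2E(h_1|X)=f^2+\sigma_1^2$ and $2E(h_1|Y)=2q+2\sigma_1^2$, and similarly for $h_2$. Hence
\begin{align*}
\Phi(h_1)&=G_1+4E[f^2(\sigma_2^2+p)],\\
\Phi(h_1+h_2)&=\sigma_1^2+\sigma_2^2-4(\sigma_1^2+\sigma_2^2)^2-\Var(f^2+2p)-\Var(g^2+2q)=G_1+G_2 .
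\end{align*}
Consider
\[
\Gamma(x,x')=\Cov\big(c(x,Y),c(x',Y)\big)=\sigma_2^2+p(x)+p(x')+E[\psi(x,Y)\psi(x',Y)],
\]
and write $\Gamma=\Gamma(X,X')$. As a covariance of two non-decreasing functions of $Y$, it is non-negative. Therefore $\sigma_2^2+p=E(\Gamma|X)\ge0$ and $\Phi(h_1)\ge G_1$. The first two assertions thus follow from $G_1\ge2A^2$ and $G_2\ge2B^2$. By symmetry it suffices to treat $G_1$.

Since $E(ff'\Gamma)=Eq^2$,
\begin{equation}\label{G1}
G_1=\sigma_1^2-4\sigma_1^4-\Var(f^2)-2E[(f+f')^2\Gamma].
\end{equation}
Let $\Delta=|f-f'|$ and $\eta=2\theta-1$. The counts lie in $[0,1]$, and so
\[
4\Gamma\le4\min\{\theta+f,\theta+f'\}-4(\theta+f)(\theta+f')=1-2\Delta-(\eta+2f)(\eta+2f').
\]
We insert this into (\ref{G1}) and use
\begin{gather*}
E(f+f')^2=2\sigma_1^2,\qquad E(f+f')^3=2Ef^3,\\
E[(f+f')^2ff']=2\sigma_1^4,\qquad E[(f+f')^2\Delta^2]=2\Var(f^2).
\end{gather*}
The result is
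\begin{align}
G_1&\ge E[(f+f')^2\Delta]+\eta^2\sigma_1^2+2\eta Ef^3-\Var(f^2)\notag\\
&=E[(f+f')^2\Delta(1-\Delta)]+\Var(f^2+\eta f).\label{G1b}
\end{align}
Given $X$ and $X'$, the difference $c(X,Y)-c(X',Y)=f-f'+\psi-\psi'$ does not change its sign. Its absolute value lies in $[0,1]$ and has mean $\Delta$. Hence its conditional variance satisfies
\begin{equation}\label{Delta}
E[(\psi-\psi')^2\,|\,X,X']\le\Delta(1-\Delta).
\end{equation}
Finally,
\[
(f+f')(\psi-\psi')=(f\psi-f'\psi')+(f'\psi-f\psi').
\]
The second term on the right has conditional mean $0$ given $(X,Y)$ and also given $(X',Y)$. It is therefore orthogonal to the first. By (\ref{G1b}) and (\ref{Delta}),
\[
G_1\ge E(f\psi-f'\psi')^2=2E\Var(f\psi|Y)=2A^2 .
\]

For the third assertion, let $H=h_1+h_2+h_3$, $\phi=[c(X,Y)-\theta]^2$, and $s=E\phi$. By (\ref{hsum}), $EH=s$, $2E(H|X)=E(\phi|X)+s$, and $2E(H|Y)=E(\phi|Y)+s$. Since $X$ and $Y$ are independent, $\Var E(\phi|X)+\Var E(\phi|Y)\le\Var(\phi)$. With $D=c(X,Y)-c(X',Y')\in[-1,1]$, it follows that
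\[
\Phi(H)\ge s-4s^2-\Var(\phi)=\tfrac12E(D^2-D^4)\ge0 .\qedhere
\]
\end{proof}

The kernel $h$ is a convex combination of the three kernels in the lemma,
\[
h=(1-\rho)h_1+(\rho-\beta)(h_1+h_2)+\beta(h_1+h_2+h_3).
\]
Here $1-\beta\ge\frac34$ and $\rho-\beta=\rho(1-1/m)\ge\frac34\rho^2$. By concavity,
\begin{equation}\label{Phi}
\Phi(h)\ge2(1-\beta)A^2+2(\rho-\beta)B^2\ge\tfrac32(A^2+\rho^2B^2)\ge\tfrac34(A+\rho B)^2 .
\end{equation}

\paragraph{Step 4: The mixed component.}
The variable $\psi$ is the conditional mean of $c_{11}-c_{12}-c_{21}+c_{22}$ given $(X,Y)$. Since $h_3\le\frac14$, we have $|\psi|\le1$ and $\|\Pi(\psi^2)\|\le\|\psi^2\|\le\sigma_3$. By (\ref{ce12}), (\ref{ce3}), and the inequality $(x+y)^2\le\frac32x^2+3y^2$,
\[
v_{11}=\big\|\Pi\big(f\psi+\rho g\psi+\tfrac\beta2\psi^2\big)\big\|^2
\le\big(A+\rho B+\tfrac\beta2\sigma_3\big)^2
\le\tfrac32(A+\rho B)^2+\tfrac34\beta^2\sigma_3^2 .
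\]
As $2\beta\le\frac12$, it follows from (\ref{first}) and (\ref{Phi}) that
\begin{equation}\label{three}
2v_{10}+2v_{01}+2\beta v_{11}\le t(1-4t)+\tfrac38\beta^2\sigma_3^2 .
\end{equation}

\paragraph{Step 5: Conclusion.}
We have $2\Var(h)=t(1-2t)-E[h(1-2h)]$ and $(m-2)\beta\le1$. Thus (\ref{red}) and (\ref{three}) give
\begin{equation}\label{final}
m(m-1)\Var(\oh)\le t(1-2t)+(m-2)\,t(1-4t)-\Big\{E[h(1-2h)]-\tfrac38\beta\sigma_3^2\Big\}.
\end{equation}
By Lemma~\ref{comp}, $h\ge\beta h_3$ and $\frac12-h\ge(1-\beta)h_3\ge\beta h_3$. One of the numbers $h$ and $\frac12-h$ is at least $\frac14$, and so $h(1-2h)\ge\frac12\beta h_3$. Since $Eh_3=\sigma_3^2$, the term in braces is at least $\frac18\beta\sigma_3^2\ge0$. This proves (\ref{goal}).

If equality holds in (\ref{goal}), then the term in braces vanishes. Hence $\sigma_3^2=0$ and $h\in\{0,\frac12\}$ almost surely. In this case (\ref{dec}) gives, almost surely,
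\[
2h=(f-f')^2+\rho(g-g')^2,\qquad|f-f'|+|g-g'|\le1 .
\]
If both $\sigma_1^2$ and $\sigma_2^2$ were positive, then $0<h<\frac12$ would have positive probability. As $\sigma_N^2>0$, exactly one of them is positive. If it is $\sigma_1^2$, then $c(X,Y)=\theta+f\in[0,1]$ is non-degenerate and $|f-f'|\in\{0,1\}$. Thus $\theta+f\in\{0,1\}$. If it is $\sigma_2^2$, then in the same way $\rho=1$ and $c(X,Y)=\theta+g\in\{0,1\}$. In both cases the pair is extremal. \qed

\subsection{The Poisson Bound (Statement 2)}

Write $m=b_1+\dots+b_J$ with $b_j\in\{2,3\}$. Form $J$ disjoint blocks, where block $j$ contains $b_j$ observations from each sample. Let $\xi_j$ be $b_j$ times the mean of the kernel $h$ in (\ref{hdef}) within block $j$. The $\xi_j$ are independent, and $\sum_jE\xi_j=m^2\sigma_N^2$.

We have $0\le h\le h_1+h_2+h_3/b_j$. By (\ref{rep}), $\xi_j$ is therefore at most $b_j^2$ times the estimator (\ref{est}) computed from block $j$ alone. Hence $0\le\xi_j\le1$ by (\ref{small}).

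The average of $\sum_j\xi_j$ over all permutations within the two samples equals $m\oh=m^2\hs_N^2$. By Jensen's inequality, $E\varphi(m^2\hs_N^2)\le E\varphi(\sum_j\xi_j)$. Let $W_1,\dots,W_J$ be Poisson variables with means $E\xi_j$, independent of each other and of the data. A convex function lies below the line through its values at $0$ and $1$ on $[0,1]$, and on or above this line at every integer. Thus, for every real $z$,
\[
E\varphi(z+\xi_j)\le\varphi(z)+[\varphi(z+1)-\varphi(z)]E\xi_j\le E\varphi(z+W_j).
\]
Replacing the $\xi_j$ by the $W_j$ one at a time proves the first assertion.

Let $\lambda=m^2\sigma_N^2$. The choice $\varphi(z)=e^{uz}$ gives
\[
E\exp\{u(m^2\hs_N^2-\lambda)\}\le\exp\{\lambda(e^u-1-u)\},\qquad u\in\mathbb R .
\]
For $|u|<3$ we have $e^u-1-u\le u^2/(2-2|u|/3)$. Markov's inequality with $u=\pm x/(1+x/3)$ yields (\ref{tail}). \qed

\subsection{Verification of the Lower Bounds (Statements 3(b) and 3(c))}

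\paragraph{The general case.}
Changing the signs of all observations replaces $c_{rk}$ by $1-c_{rk}$ and leaves $\hs_N^2$ unchanged. So let $\hth=\vartheta$, and assume $\vartheta>0$, since otherwise the bound is $0$. Put $e_{rk}=2c_{rk}\in\{0,1,2\}$ and
\[
M=\sum_{r,k}e_{rk}=2mn\vartheta,\qquad
\mathcal R=\sum_r\Big(\sum_ke_{rk}\Big)^2,\qquad
\mathcal C=M+\sum_{r\ne s}\sum_ke_{rk}e_{sk}.
\]
Then (\ref{rowcol}) becomes
\begin{equation}\label{RC}
4d_N\hs_N^2=\mathcal R+\mathcal C-M-\frac{N-1}{mn}M^2 .
\end{equation}

\begin{lemma}\label{prod}
$\mathcal R\,\mathcal C\ge M^3$.
\end{lemma}

\begin{proof}
Let the distinct values of sample~1, in increasing order, have multiplicities $u_1,u_2,\dots$, and put $U_j=u_1+\dots+u_j$ and $U_0=0$. Let $z_j$ be the common row sum $\sum_ke_{rk}$ in group $j$. Then $M=\sum u_jz_j$ and $\mathcal R=\sum u_jz_j^2$.

If $X_{1r}<X_{1s}$ and $e_{sk}>0$, then $e_{rk}=2$. Hence $e_{rk}e_{sk}=2e_{sk}$ whenever $X_{1r}<X_{1s}$. If $X_{1r}=X_{1s}$, then $e_{rk}e_{sk}=e_{sk}^2\ge e_{sk}$. It follows that
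\[
\mathcal C\ge\sum_ju_jz_jw_j,\qquad w_j=u_j+4U_{j-1}.
\]
For all real $a$ and all $u>0$,
\begin{equation}\label{cube}
u(3a-u)_+^2\le4\big[a_+^3-(a-u)_+^3\big].
\end{equation}
This is trivial if $u\ge3a$. Otherwise it follows from $4a^3-u(3a-u)^2=(a-u)^2(4a-u)\ge4(a-u)_+^3$.

Now let $y=\mathcal C/M>0$, and note that $3y-w_j\le3(y-U_{j-1})-u_j$. We apply (\ref{cube}) with $a=y-U_{j-1}$ and $u=u_j$ and sum over $j$. The sum telescopes and gives $\sum_ju_j(3y-w_j)_+^2\le4y^3$. By the Cauchy-Schwarz inequality,
\[
2\mathcal C=3yM-\mathcal C\le\sum_ju_jz_j(3y-w_j)_+\le2\sqrt{\mathcal R\,y^3}=2\sqrt{\mathcal R\,\mathcal C^3/M^3}.
\]
Squaring proves the lemma.
\end{proof}

Let $x=\mathcal R/M$. By the lemma, $\mathcal R+\mathcal C\ge M(x+M/x)$, and by the Cauchy-Schwarz inequality, $x\ge M/m$. We always have $x+M/x\ge2\sqrt M$. If $M\ge m^2$, then $x\ge M/m\ge\sqrt M$, and so $x+M/x\ge M/m+m$. In both cases,
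\[
x+\frac Mx\ge m+\frac Mm-\Big(\sqrt m-\sqrt{M/m}\Big)_+^2 .
\]
Inserting this into (\ref{RC}) gives
\[
4d_N\hs_N^2\ge M\Big[(m-1)(1-2\vartheta)-\big(\sqrt m-\sqrt{2n\vartheta}\,\big)_+^2\Big],
\]
which is (\ref{lower}).

Let $0<\vartheta<\frac12$. The bound is clearly positive if $M\ge m^2$. If $1\le M<m^2$, it is positive because
\[
m\Big(1-\frac{\sqrt M}m\Big)^2\le(m-1)\Big(1-\frac{\sqrt M}m\Big)<(m-1)\Big(1-\frac M{m^2}\Big)\le(m-1)(1-2\vartheta).
\]

To see that the bound is attained, let $u$ observations of sample~1 and $v$ observations of sample~2 be equal to $0$. Let the rest of sample~1 be positive and the rest of sample~2 negative. Then $M=uv$, $\mathcal R=uv^2$, and $\mathcal C=u^2v$. Equality holds in (\ref{lower}) if $u=v\le m$ or if $u=m\le v$.

\paragraph{The case of no ties.}
Number sample~1 in increasing order and sample~2 in decreasing order. The set $\Lambda=\{(r,k):c_{rk}=1\}$ has $S$ elements, and with $(r,k)$ it contains every $(s,\ell)$ with $s\le r$ and $\ell\le k$. Conversely, every set with this property arises from some untied data. Since $j^2=1+3+\dots+(2j-1)$, (\ref{rowcol}) becomes
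\[
d_N\hs_N^2=\sum_{(r,k)\in\Lambda}(2r+2k-3)-\frac{N-1}{mn}S^2 .
\]
The sum is at least $\omega(S)$. As $2r+2k-3$ is strictly increasing in both indices, any set of $S$ pairs with the smallest values has the above property. Hence the bound is attained. \qed

\subsection{Proof of Corollary~\ref{cons}}

By Statement~1, the supremum of $E(\hs_N^2/\sigma_N^2-1)^2$ over the pairs with $\sigma_N^2\ge v_N$ equals
\[
\frac1{m^2v_N}-\kappa_m\ \ge\ \frac4m-\kappa_m=\frac2{m(m-1)} .
\]
It tends to $0$ if $m^2v_N\to\infty$. Conversely, if it tends to $0$, then $m\to\infty$. Hence $\kappa_m\to0$ and $m^2v_N\to\infty$.

For the second part, first let $\sigma_1^2>0$. By (\ref{var}), $m^2\sigma_N^2\ge m\sigma_1^2$ and
\[
\frac{N\sigma_N^2}{s_N^2}=1+\frac{\sigma_3^2}{n\sigma_1^2+m\sigma_2^2}=1+O(1/m).
\]
The claim follows from (\ref{L2}). If $\sigma_1^2=0$, then $\Delta=0$ almost surely, and (\ref{Delta}) gives $\sigma_3^2=0$. By (\ref{rep}), $n\hs_N^2$ is then almost surely the sample variance of the bounded variables $g(X_{2k})$, and $s_N^2=N\sigma_2^2/n$. So the error is $O(1/n)$. \qed

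\subsection{Proof of Corollary~\ref{minimax}}

For any constant $\gamma$, unbiasedness and (\ref{L2}) give
\begin{equation}\label{gam}
\qm(\gamma\hs_N^2)\le\gamma^2\big(m^{-2}-\kappa_m\sigma_N^2\big)+(1-\gamma)^2\sigma_N^2 ,
\end{equation}
with equality for extremal pairs. For $\gamma=1$ the supremum is $m^{-2}$. For $\gamma=\gamma_0=1/(1+\sqrt{\kappa_m})$, the right-hand side is the constant $\gamma_0^2/m^2$. This proves the first part.

For the other parts, consider the submodel in which $Y=\frac12$ and $P(X=0)=\theta=1-P(X=1)$. Here the task is to estimate $t=\theta(1-\theta)$ from $m$ Bernoulli observations by $mV$, and
\[
m\cdot\qm(V)=E(mV-t)^2/t .
\]
Let $\theta$ have the prior density $(b+1)(1-\theta)^b$, $b>0$, so that $E\theta=1/(b+2)$ and $Et=(b+1)/[(b+2)(b+3)]$. Given the number $K$ of zeros, $\theta$ has the $\mathrm{Beta}(K+1,m-K+b+1)$ distribution. The posterior risk of a decision $d$ is $d^2E(1/t\,|K)-2d+E(t|K)$. It is minimized by
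\[
d^*=\frac1{E(1/t\,|K)}=\frac{K(m-K+b)}{(m+b)(m+b+1)},
\]
where $1/\infty=0$, and the minimum is $E(t|K)-d^*$. Since $E[K(m-K+b)]=m(m-1)Et+mbE\theta$, the Bayes risk is
\[
Et-Ed^*=\frac{b(b+1)(m+b+1)+2m}{(b+2)(b+3)(m+b)(m+b+1)}\ge\frac{b^2}{(b+2)^2(m+b)} .
\]
For $b=2\sqrt m$ this is at least $m/(1+\sqrt m)^4$, which proves the second part.

Finally, let $m\le11$. By the theorem of Ferguson and Kuo quoted in Sect.~\ref{mse}, some multiple $\gamma\hs_N^2$ is minimax in the submodel. Since $\kappa_m\le1$ and $m\kappa_m\ge2$, the value $\sigma_N^2=1/[m^2(\kappa_m+\sqrt{\kappa_m})]$ is at most $1/(4m)$ and thus occurs in the submodel. At this value, the right-hand side of (\ref{gam}) equals $\sigma_N^2[\gamma^2\sqrt{\kappa_m}+(1-\gamma)^2]$, which is smallest for $\gamma=\gamma_0$. Hence the minimax risk in the submodel is at least $\gamma_0^2/m^2$. By the first part, $\widetilde\sigma_N^2$ attains this risk in the full model. \qed

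\section{References}
\begin{description}
\item Ahlswede R, Katona GOH (1978) Graphs with maximal number of adjacent pairs of edges. Acta Math Acad Sci Hungar 32: 97--120.
\item Bamber D (1975) The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. J Math Psychol 12: 387--415.
\item Birnbaum ZW, Klose OM (1957) Bounds for the variance of the Mann-Whitney statistic. Ann Math Stat 28: 933--945.
\item Brunner E, Konietschke F (2025) An unbiased rank-based estimator of the Mann-Whitney variance including the case of ties. Stat Papers 66. Numbering as in arXiv:2409.05038.
\item DeLong ER, DeLong DM, Clarke-Pearson DL (1988) Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. Biometrics 44: 837--845.
\item Efron B, Stein C (1981) The jackknife estimate of variance. Ann Stat 9: 586--596.
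\item Ferguson TS, Kuo L (1994) Minimax estimation of a variance. Ann Inst Stat Math 46: 295--308.
\item Gallas BD, Bandos A, Samuelson FW, Wagner RF (2009) A framework for random-effects ROC analysis: biases with the bootstrap and other variance estimators. Commun Stat Theory Methods 38: 2586--2603.
\item Grend\'ar M (2025) Wilcoxon-Mann-Whitney test of no group discrimination. arXiv:2511.20308.
\item Hilgers R (1981) On an unbiased variance estimator for the Wilcoxon-Mann-Whitney statistic based on ranks. Biom J 23.
\item Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19: 293--325.
\item Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58: 13--30.
\item Mann HB, Whitney DR (1947) On a test of whether one of two random variables is stochastically larger than the other. Ann Math Stat 18: 50--60.
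\item Nikoo K, Zhang L, Leung D (2026) Sharp upper and lower bounds on the variance of U-statistics. arXiv:2611.01690.
\item Phaibulpanich A (2026) How wrong can a rank-based sample-size calculation be? A sharp bound of 16/9 for ordinal outcomes. arXiv:2609.06575.
\item Sch\"u\"urhuis S, Konietschke F, Brunner E (2025) A new approach to the nonparametric Behrens-Fisher problem with compatible confidence intervals. Biom J 67.
\item Sen PK (1967) A note on asymptotically distribution-free confidence intervals for $\Pr(X<Y)$ based on two independent samples. Sankhy\=a A 29: 95--102.
\item Shirahata S (1993) Estimate of variance of Mann-Whitney statistic. J Jap Soc Comp Stat 6: 1--10.
\item Van Dantzig D (1951) On the consistency and the power of Wilcoxon's two sample test. Proc Kon Ned Akad Wetensch Ser A 54: 1--8.
\end{description}

\end{document}
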